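# Convergence of a multi-objective evolutionary algorithm to a *B*-Pareto set: counterexamples and a short proof for a corrected algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zou and Xie (2011) state that their multi-objective evolutionary algorithm (MOEA) converges almost surely to a *B*-Pareto set, that is, to $N$ Pareto solutions whose objective vectors are as widely separated as possible. This paper shows that the statement is false, even for two convex objectives, and gives a short proof of its full conclusion for a corrected algorithm. The correction relaxes one acceptance test and requires an admissible fitness function. The original fitness function is admissible for two objectives and a connected front, and Benson's gap function is always admissible. We assume continuous objectives on a box, a front with at least $N\ge2$ points, and a continuous positive mutation density. The proof uses one monotone quantity that controls both convergence and diversity.

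*Keywords:* Multi-objective optimization; Evolutionary algorithm; Almost sure convergence; Archiving; Exact penalty

## 1. Introduction

An MOEA with a bounded archive should bring the stored solutions close to the Pareto front and also spread them along it. Early theory, such as that of Hanne [6] and of Rudolph and Agapie [10], dealt with the first aim. Laumanns et al. [8] addressed both through $\epsilon$-dominance, and Laumanns [7] obtained almost sure convergence with a prescribed bound on the archive size. Li et al. [9] survey the subject.

Chen, Zou and Xie [3] measured spread by the smallest distance between archived objective vectors. Their main result, [3, Theorem 2], concerns convex problems on a box with a bounded, simply connected front. It asserts that the archive approaches the Pareto set and that its spread tends to the optimal value, almost surely. We know of no other proof or correction of it. Vrabel [12] recently refuted a convergence theorem for a different multi-objective method, but there the cause is a degenerate mutation.

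**The theorem of [3] cannot be proved as stated, because it is false.** Take $F(x)=(x,1-x)$ on $[0,1]$. Every point is Pareto optimal, whereas every update in [3] requires a strict gain in dominance or fitness. The random initial archive therefore never changes, and almost surely it is not evenly spaced. Section 4 shows that neither allowing ties nor excluding Pareto sets of positive measure rescues the statement.

We prove the same conclusion after two changes. First, a mutated archive is accepted whenever it improves a penalized diversity $\Phi$. Second, the fitness function must be admissible in the sense of Definition 3. For the bi-objective problems of [3], only the first change is needed. No update then decreases $\Phi$, and the gap between $\Phi$ and its supremum bounds both errors, so convergence follows from an elementary random search argument.

The tools are classical. The gap function comes from Benson's efficiency test [1], which has been used to build penalties for optimization over the efficient set [5]. Penalizing a Lipschitz function by a multiple of a distance is the exact penalty principle [4], and the probabilistic step is that of Solis and Wets [11]. Optimizing one indicator over whole archives is the viewpoint of Zitzler et al. [13]; Bringmann and Friedrich [2] showed that, for the hypervolume, it can be necessary to replace all members at once. Our contribution is the counterexamples and the observation that such a penalty is compatible with the single-point updates of [3]. No outside result is used in the proofs.

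Section 2 fixes the definitions. Section 3 describes the correction and proves convergence, and Section 4 gives the counterexamples. Sections 5 and 6 contain discussion and conclusions.

## 2. Convergence and diversity of a fixed-size archive

Consider the problem

$$\min F(x)=(f_1(x),\dots,f_m(x)),\qquad x\in S_x=[a_1,b_1]\times\dots\times[a_n,b_n],\tag{1}$$

where $a_i<b_i$ and $F$ is continuous. Put $S_y=F(S_x)$, and let $\|\cdot\|$ be the Euclidean norm. We write $y\preceq y'$ if $y_i\le y_i'$ for all $i$, and say that $y$ *dominates* $y'$ if also $y\ne y'$. Feasible solutions are compared through their images. The undominated solutions form the Pareto set $P_{S_x}$, and $PF=F(P_{S_x})$ is the Pareto front.

Throughout, $N\ge2$ and $PF$ has at least $N$ points; without the latter, a *B*-Pareto front of size $N$ is undefined. As in [3], problem (1) is *regular* (an RMOP) if $F$ is convex and $PF$ is bounded and simply connected.

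Let $\sigma(x)=\sum_i f_i(x)$. For each $x$, let $\bar x$ minimize $\sigma$ on the compact set $\{w\in S_x: F(w)\preceq F(x)\}$. A solution dominating $\bar x$ would lie in this set and have a smaller sum. Hence

$$\bar x\in P_{S_x},\qquad F(\bar x)\preceq F(x).\tag{2}$$

### 2.1. The *B*-Pareto front

For a finite set $P$, let $div(P)$ be the least distance between two of its points. A vector $y$ *weakly $\delta$-ball dominates* $z$ if some $y'\preceq z$ satisfies $\|y'-y\|\le\delta$. Equivalently, $\|(y-z)^+\|\le\delta$, with the positive part taken coordinatewise.

**Definition 1** ([3]). An $N$-point set $P\subseteq PF$ is an *approximate B-Pareto front* if some $y^*$ in a closest pair of $P$ has the following property: every point of $S_y$ is weakly $div(P)$-ball dominated by a point of $P\setminus\{y^*\}$. An approximate *B*-Pareto front that maximizes $div$ is a *B-Pareto front*, and the corresponding solutions form a *B-Pareto set*.

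The covering condition does not affect the optimal value. Put

$$\delta_N=\sup\{div(P):P\subseteq PF,\ |P|=N\}>0.$$

**Proposition 1.** *The supremum of $div$ over the approximate B-Pareto fronts of size $N$ equals $\delta_N$.*

**Proof.** See Appendix A. □

### 2.2. Definition of convergence

A *fitness function* is a Borel function $d\ge0$ on $S_x$ that vanishes exactly on $P_{S_x}$. For an archive $\mathcal A=(x^1,\dots,x^N)\in S_x^N$, set

$$D(\mathcal A)=\frac1N\sum_{j=1}^N d(x^j),\qquad DIV(\mathcal A)=\min_{j\ne k}\|F(x^j)-F(x^k)\|.$$

By Proposition 1, Definition 9 of [3] reads as follows.

**Definition 2.** An MOEA with archives $\mathcal A^{(t)}$ *converges almost surely to the B-Pareto set of size $N$* if, with probability one, $D(\mathcal A^{(t)})\to0$ and $DIV(\mathcal A^{(t)})\to\delta_N$.

## 3. Convergence of the corrected MOEA to a *B*-Pareto set

### 3.1. Choice of the fitness function

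**Definition 3.** A Borel function $d\ge0$ on $S_x$ is *admissible* if

- **(A1)** $d=0$ on $P_{S_x}$;
- **(A2)** $d(x)-d(x')\ge\|F(x)-F(x')\|$ whenever $F(x')\preceq F(x)$;
- **(A3)** the Pareto solutions at which $d$ is continuous have images dense in $PF$.

Taking $x'=\bar x$ in (A2) shows that an admissible function is positive off $P_{S_x}$, so it is a fitness function.

We consider two choices. The first is Benson's gap function

$$g(x)=\sigma(x)-\sigma(\bar x).$$

The second is the function used in [3]. Let $y_{-i}$ denote $y$ without its $i$th coordinate, and let $E_i=\{y_{-i}:y\in PF\}$. On $E_i$, let $H_i(y_{-i})$ be the unique $i$th coordinate that completes $y_{-i}$ to a point of $PF$. Off $E_i$, let $H_i$ equal a constant $M_i\le\min f_i$. Then

$$d_0(x)=\sum_{i=1}^m\bigl(y_i-H_i(y_{-i})\bigr),\qquad y=F(x).$$

**Lemma 1.** *The function $g$ is admissible. If $m=2$ and $PF$ is connected, then $d_0$ is also admissible.*

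**Proof.** For $g$, (A1) is immediate. If $F(x')\preceq F(x)$, then $F(\overline{x'})\preceq F(x)$, so

$$g(x)\ge\sigma(x)-\sigma(\overline{x'})=g(x')+\|F(x)-F(x')\|_1,$$

which gives (A2). If $x_k\to x$, every limit point $w$ of $(\bar x_k)$ satisfies $F(w)\preceq F(x)$. Hence $\limsup g(x_k)\le g(x)$. Being nonnegative and upper semicontinuous, $g$ is Borel and is continuous at its zeros. This gives (A3).

Now let $m=2$ and let $PF$ be connected. Then $E_1,E_2$ are nondegenerate intervals, and $H_2:E_2\to E_1$ is a decreasing bijection with inverse $H_1$. Both maps are therefore continuous on these intervals. By (2), every value of $f_1$ lies in $E_2$ or to its right, where $H_2=M_2$. So $H_2$ is non-increasing on the range of $f_1$, and likewise $H_1$ is non-increasing on the range of $f_2$.

It follows that $d_0$ is Borel and satisfies (A2). Property (A1) is clear, and together with (A2) and (2) it gives $d_0\ge0$. Finally, $d_0$ is continuous at each Pareto solution whose image is not an endpoint of the curve $PF$, which gives (A3). □

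### 3.2. Description of the two algorithms

A mutant of $x$ is $x+z$, where $z$ has density $\varphi(z,x)$. Mutations are independent given their parents. As in [3], $\varphi$ is continuous and positive for $x\in S_x$, $z\in S_x-x$. By compactness, on this set

$$0<c_0\le\varphi(z,x)\le c_1<\infty.\tag{3}$$

The treatment of infeasible mutants is not specified in [3]. We discard them, along with any proposed archive containing one.

The *original MOEA* (Algorithms 1–3 of [3]) starts from a random population of size $N$, which is also the first archive. In each generation it mutates every member of the population. Each mutant $x'$ that no other mutant dominates is offered to rules S1 and S2. Rule S3 is then applied, with a fixed $p\in(0,1]$.

- **S1.** If $x'$ dominates some members of $\mathcal A$, it replaces one of them.
- **S2.** If no member dominates $x'$, it replaces a member $x$, if there is one, such that $d(x')<d(x)$ and $F(x')$ is farther than $F(x)$ from the set of images of the other members.
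- **S3.** With probability $p$, all members of $\mathcal A$ are mutated to form a proposal $\mathcal A'$. It replaces $\mathcal A$ if $D(\mathcal A')<D(\mathcal A)$ and $DIV(\mathcal A')>DIV(\mathcal A)$.

The population update and the choice among eligible members play no role below. Define

$$\Phi(\mathcal A)=DIV(\mathcal A)-2N\,D(\mathcal A).$$

The *corrected MOEA* keeps everything above except the test in S3.

- **S3′.** The proposal $\mathcal A'$ replaces $\mathcal A$ if $\Phi(\mathcal A')>\Phi(\mathcal A)$.

Every proposal accepted by S3 is accepted by S3′.

### 3.3. The convergence theorem

**Lemma 2.** *Let $d$ be admissible. Then S1 and S2 never decrease $\Phi$, and every archive satisfies*

$$N\,D(\mathcal A)\le\delta_N-\Phi(\mathcal A),\qquad |DIV(\mathcal A)-\delta_N|\le\delta_N-\Phi(\mathcal A).\tag{4}$$

**Proof.** Replace a member $x$ by any $x'$ with $F(x')\preceq F(x)$. By the triangle inequality, $DIV$ falls by at most $\|F(x)-F(x')\|$. By (A2), $ND$ falls by at least this amount. So such a replacement decreases neither $DIV-ND$ nor $\Phi$, which covers S1. Rule S2 lowers $D$ and does not lower $DIV$.

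Now replace each member $x$ in turn by $\bar x$. The resulting archive has $D=0$ and $DIV\le\delta_N$. Hence

$$DIV(\mathcal A)-N\,D(\mathcal A)\le\delta_N.$$

This is the first inequality in (4). The second follows from it, since $\Phi(\mathcal A)\le DIV(\mathcal A)\le\delta_N+N\,D(\mathcal A)$. □

**Theorem 1.** *Let $F$ be continuous, let $PF$ have at least $N\ge2$ points, and let the mutation density satisfy (3). If $d$ is admissible, then from any initial archive the corrected MOEA converges almost surely to the B-Pareto set of size $N$.*

**Proof.** By Lemma 2 and S3′, the gap $e_t=\delta_N-\Phi(\mathcal A^{(t)})$ is nonnegative and non-increasing. By (4), it suffices to show that $e_t\to0$ almost surely.

Fix $\varepsilon>0$. By (A3) and the definition of $\delta_N$, there is an archive of Pareto solutions with $DIV>\delta_N-\varepsilon$ at whose members $d$ is continuous. At this archive $\Phi$ is continuous and equals $DIV$. So $\Phi>\delta_N-\varepsilon$ on some nonempty relatively open set $U\subseteq S_x^N$.

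In each generation, whatever the past, S3′ proposes an archive in $U$ with probability at least $q=p\,c_0^N\operatorname{vol}(U)>0$. Once this happens the gap is below $\varepsilon$, whether or not the proposal is accepted. Therefore

$$\mathbf P\{e_{t+1}\ge\varepsilon\}\le(1-q)^t.$$

Since $e_t$ is monotone, $\lim e_t<\varepsilon$ almost surely. Taking $\varepsilon=1,\frac12,\frac13,\dots$ completes the proof. □

Together with Lemma 1, this gives the corrected form of [3, Theorem 2].

**Corollary 1.** *For every RMOP whose front is not a single point, every $N\ge2$ and every mutation density as in Section 3.2, the corrected MOEA with $d=g$ converges almost surely to the B-Pareto set of size $N$. If $m=2$, the same holds with the original fitness function $d_0$.*

## 4. Counterexamples for the original MOEA

Each problem below is an RMOP. The initial population is independent and uniform on $S_x$, and the mutation is any one allowed in Section 3.2, for instance a Gaussian mutation.

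### 4.1. A two-objective case

The first example shows that a convergent algorithm must sometimes let $D$ increase.

**Example 1.** On $[0,1]\times[-1,1]$, let

$$F(x)=\bigl(x_1,\ \max\{1-x_1,\ 2-3x_1+|x_2|\}\bigr).$$

For fixed $x_1$, the least value of $f_2$ is $\max\{1-x_1,2-3x_1\}$, which decreases strictly in $x_1$. So $PF$ is the broken line through $(0,2)$, $(\frac12,\frac12)$ and $(1,0)$. The Pareto set is the union of the segment $\{x_2=0\}$ and the triangle $T=\{|x_2|\le2x_1-1\}$.

With probability $4^{-N}$ the first archive lies in $T$. Then $D=0$ for every fitness function, and none of S1, S2, S3 can ever change the archive. The set $F(T)$ is the shorter edge of the front, of length $1/\sqrt2$, while the longer edge has length $\sqrt5/\sqrt2$. Hence, for all $t$,

$$DIV(\mathcal A^{(t)})\le\frac1{\sqrt2\,(N-1)}\le\frac{\delta_N}{\sqrt5}.\tag{5}$$

Thus [3, Theorem 2] fails for every $N\ge2$ and every fitness function.

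The same failure occurs under any selection rule that never increases $D$, including the rules of [3] with non-strict inequalities. Indeed, an archive starting in $T$ then remains in $P_{S_x}$. Almost surely no mutant has $x_2=0$, so the archive remains in $T$ and (5) holds. □

### 4.2. Two three-objective cases

In the next two examples the Pareto set has measure zero. The first shows that $d_0$ must be replaced, whichever acceptance test is used.

**Example 2.** On $[0,1]\times[-1,1]$, let

$$F(x)=\bigl(x_1+|x_2|,\ 1-x_1+|x_2|,\ |x_2|\bigr).$$

Then $P_{S_x}=\{x_2=0\}$ and $PF=\{(s,1-s,0):0\le s\le1\}$. If $x_2\ne0$, then $y=F(x)$ has $y_3>0$ and $y_1+y_2>1$, so $y_{-i}\notin E_i$ for each $i$. As $M_i\le0$,

$$d_0(x)=\sum_i(y_i-M_i)>1.$$

Almost surely no generated solution has $x_2=0$, so $D(\mathcal A^{(t)})>1$ for all $t$. This refutes both Theorem 1 and Theorem 2 of [3]. □

The last example shows that S3 must still be changed when the fitness is admissible and continuous.

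**Example 3.** On $[-1,1]^5$, let

$$F(x)=x_1(3,-2,-1)+x_2(-1,-2,3)+r(x)(1,1,1),\qquad r(x)=\max\{|x_3|,|x_4|,|x_5|\}.$$

The front is a rhombus with diagonals of lengths $\sqrt{96}$ and $\sqrt{128}$. Run the original MOEA with $N=2$ and $d=g$. With positive probability, $DIV(\mathcal A^{(t)})<10<\sqrt{128}\le\delta_2$ for all $t$. See Appendix B for the proof. □

## 5. Discussions

The proof of [3, Theorem 2] needs one neighborhood of a *B*-Pareto set whose archives have smaller $D$ than the current archive at all times. When $D$ tends to zero, the set of such archives shrinks. In Example 1 it is empty from the start. In Example 3 it shrinks so fast that the acceptance probabilities have a finite sum. Under S3′, one fixed set $U$ serves for all time.

The argument in [3] first proves convergence to the Pareto set, and then splits the archive sequence into a monotone part and a disturbance caused by S1. Here (A2) absorbs the disturbance, and (4) gives both limits at once. Theorem 1 needs neither convexity nor a connected or closed front.

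Theorem 1 is not an efficiency result. The probability $q$ can be very small, and each value of $g$ requires solving a scalar program, just as $d_0$ requires knowing the front. We have also not characterized the problems on which the original MOEA does converge.

## 6. Conclusions

The main theorem of [3] is false for the algorithm given there. Its conclusion holds, under weaker assumptions on the problem, once S3 is replaced by S3′ and the fitness function is admissible. For bi-objective RMOPs, the change of acceptance test is the only correction required.

## Appendix A. Proof of Proposition 1

The proof adapts the familiar fact that a maximal packing is a covering, with extra care because $PF$ is not assumed closed. The supremum in question is clearly at most $\delta_N$. For a finite nonempty set $Q$, put

$$\rho(Q)=\max_{z\in S_y}\min_{w\in Q}\|(w-z)^+\|.$$

The condition in Definition 1 is $\rho(P\setminus\{y^*\})\le div(P)$. By (2), the maximum defining $\rho$ is attained at a point of $PF$. Moving each point of $Q$ by at most $\varepsilon$ changes $\rho$ by at most $\varepsilon$.

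By compactness, the maximum of $div$ over $N$-point subsets of the closure of $PF$ is attained, and it equals $\delta_N$. In a maximizer $P$, call a point *settled* if it lies in $PF$ and is farther than $\delta_N$ from every other point of $P\cap PF$. Choose a maximizer with as many settled points as possible. We claim that

$$\rho(P\setminus\{y\})<\delta_N\quad\text{for every unsettled }y\in P.$$

Otherwise some $z\in PF$ satisfies $\|(w-z)^+\|\ge\delta_N$ for all $w\in P\setminus\{y\}$. Replacing $y$ by $z$ then gives another maximizer. If such a $w$ lies in $PF$, then $z\ne w$ and $z$ does not dominate $w$. So $z_i>w_i$ for some $i$, and

$$\|w-z\|>\|(w-z)^+\|\ge\delta_N.$$

Thus $z$ is settled and all previously settled points remain so. This contradicts the choice of $P$ and proves the claim.

Move each point $y\in P$ by at most $\varepsilon$ to a point $y_\varepsilon\in PF$, obtaining $P_\varepsilon$. For small $\varepsilon$, a closest pair of $P_\varepsilon$ comes from a pair of $P$ at distance $\delta_N$, and such a pair contains an unsettled point $y$. By the claim, for small $\varepsilon$,

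$$\rho(P_\varepsilon\setminus\{y_\varepsilon\})\le\rho(P\setminus\{y\})+\varepsilon\le\delta_N-2\varepsilon\le div(P_\varepsilon).$$

So $P_\varepsilon$ is an approximate *B*-Pareto front with $div(P_\varepsilon)\ge\delta_N-2\varepsilon$. Let $\varepsilon\to0$. □

## Appendix B. Proof of the claim in Example 3

We have $\sigma=3r$, and setting $x_3=x_4=x_5=0$ subtracts $r(x)(1,1,1)$ from $F(x)$. Hence $P_{S_x}=\{r=0\}$ and $g=3r$. For an archive $(x,\tilde x)$, put $a=x_1-\tilde x_1$, $b=x_2-\tilde x_2$ and $s=r(x)+r(\tilde x)$. Then

$$DIV^2=\psi(a,b)+3\bigl(r(x)-r(\tilde x)\bigr)^2,\qquad\psi(a,b)=14a^2+14b^2-4ab.$$

In particular, $\delta_2^2\ge\psi(2,-2)=128$.

Fix $0<\theta\le\frac1{10}$, and condition on a first archive with $a,b\ge\frac32$, $\Phi\ge9.5$ and $s\le\theta$. These conditions hold near the pair $\pm(1,1,0,0,0)$, where $\Phi=\sqrt{96}$, so they have positive probability. Consider the auxiliary run in which S3 draws its proposals but never accepts them. It agrees with the true run until some proposal passes the test.

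**1. The auxiliary run is trapped.** Under S1 and S2, $s$ does not increase and, by Lemma 2, $\Phi$ does not decrease. So at all times $DIV\ge9.5$ and $\psi(a,b)\ge9.5^2-0.03>81$.

Suppose $a,b\ge\frac32$. Then $x_1,x_2\ge\frac12$ and $\tilde x_1,\tilde x_2\le-\frac12$, so after one member is replaced we still have $a,b\ge-\frac12$. Checking vertices shows that the convex symmetric function $\psi$ is at most $75.5$ on $[-\frac12,2]\times[-\frac12,\frac32]$ and on its mirror image. Hence $a,b\ge\frac32$ again. By induction this holds forever, and $DIV^2\le\psi(2,2)+0.03<100$.

**2. With positive probability no proposal passes.** Let $s_t$ be the value of $s$ at the start of generation $t$ of the auxiliary run, and suppose $s_t>0$. Let $x$ be a member with $r(x)\ge s_t/2$. Consider the event that the first mutant $x'$ of the population is feasible and satisfies

$$|x_1'-x_1|\le r(x)/12,\qquad|x_2'-x_2|\le r(x)/12,\qquad r(x')\le r(x)/2,$$

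while the second mutant is feasible with $r\ge\frac12$. By (3), this event has conditional probability at least $c\,s_t^5$, where $c>0$ depends only on $c_0$.

On this event, the second mutant has larger $g$ than $x'$ and both members, so it neither dominates $x'$ nor enters the archive. The mutant $x'$ dominates $x$, because $f_i(x')-f_i(x)\le4r(x)/12-r(x)/2<0$ for each $i$. It does not dominate the other member, since (A2) would then give $DIV\le3s_t<9.5$. So S1 replaces $x$, and $s$ falls by at least $s_t/4$. It follows that

$$\mathbf E\,s_{t+1}\le\mathbf E\,s_t-\tfrac c4\,\mathbf E\,s_t^6,\qquad\text{and so}\qquad\sum_t\mathbf E\,s_t^6\le\frac{4\theta}c.$$

A proposal in generation $t$ can pass S3 only if both its members have $r\le s_t$. By (3), this has conditional probability at most $(32c_1s_t^3)^2$. The probability that any proposal ever passes is therefore at most $4(32c_1)^2\theta/c$, which is below $\frac12$ for small $\theta$. When none passes, the true run equals the auxiliary run, and $DIV<10$ throughout. □
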